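# On the minimization of piecewise smooth discontinuous functions by means of corrected pointwise approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** Possibly discontinuous functions that are built from smooth ones by sums, minima, maxima, and constraints will be considered, with maxima and constraints applied only to continuous terms. An explicit smooth pointwise approximation will be given. It will be proved, without constraint qualifications, that every approximate second-order stationary point of the approximation, with bounded position and value, is an exact strict local minimizer of a discontinuous problem with slightly perturbed data. No smoothing formula that uses only the values of the data has this property. For nondegenerate data, which are generic, the limits of such points are precisely the local minimizers of the original function.

**Keywords** Discontinuous functions · Smoothing · Second-order conditions · Local minimizers · Backward error

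## 1 Introduction

Fixed charges, investment costs with several size regions [19], and counts of violated conditions lead to objective functions that jump. A long-standing way of handling them is to pass a smooth approximation to a general-purpose solver [4,11,14,20]. One would like to know whether the point returned by the solver minimizes the discontinuous function.

We study the problem

$$\text{Minimize } f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is an *expression* in the following sense.

- A *continuous expression* is built from $C^\infty$ functions by sums of two terms, maxima of two terms, and minima of two or more terms.
- A *bracket* is $[u\le0]$, with $u$ a continuous expression, or $[h=0]$, with $h\in C^\infty$. Its value is $0$ where the condition holds and $+\infty$ elsewhere.
- *Expressions* are obtained from continuous expressions by repeatedly taking sums, taking minima, and adding brackets.

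For example, a unit charge paid when $g(x)>0$ is $\min\{0+[g\le0],\,1\}$. More generally, let a lower semicontinuous function coincide with smooth functions $\varphi_i$ on the sets $S_i$ of a finite partition of its domain. If the closure of each $S_i$ is described by smooth equations and inequalities, the function is the minimum of the $\varphi_i$ plus the corresponding brackets. Sums of such functions, which may have exponentially many pieces, are again expressions. So are order statistics of smooth functions. Constraints enter (1) as brackets.

Birgin, Krejić, and Martínez [4] proposed to compute approximate KKT points of smooth pointwise approximations $f_k$, and asked what this stopping criterion says about optimality. They proved that local minimizers satisfy it if $f_k\ge f$. That hypothesis makes $f$ upper semicontinuous, hence continuous at its local minimizers, so minimizers located on a jump are not covered. The converse implication was not studied, and it is false (Sect. 4.1).

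Other guarantees for smoothing also concern stationarity. Limit points are Clarke stationary in the Lipschitz case [6,7]. More general functions are treated by means of limits of smoothed gradients in [3,11,16], and pseudo B-stationary points of problems with step functions are obtained in [8]. Goldstein stationary points of Lipschitz circuits are computed by smoothing in [13], and a second-order Goldstein notion is studied in [12]. The idea that second-order conditions on approximating problems improve the limit appears in [17], for complementarity constraints and under a linear independence assumption.

Here we construct an explicit approximation $F_\delta$ of class $C^3$. It is a classical smoothing minus a correction that involves first derivatives of the data. Our main result, Theorem 2.2, concerns any approximate second-order stationary point of $F_\delta$. Such a point is an *exact strict local minimizer* of the original expression, once constants are added to its smooth terms and a quadratic is added to the total. These perturbations are of the order of $\delta$ and of the stopping tolerance, as long as the point and its value stay bounded. No constraint qualification or genericity is assumed, and the constants do not depend on $n$.

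Some perturbation should be expected in a result with polynomial bounds. Unless P = NP, no polynomial-time algorithm locates a local minimizer of a quadratic on a polytope, even within a fixed distance [1].

The approximation and the main theorem are presented in Sect. 2. In Sect. 3 we define an algorithm and bound its number of evaluations. We also prove that its stopping criterion is necessary for local minimality, and sufficient when the data are nondegenerate. Section 4 shows that both the second-order test and the use of derivatives in the approximation are needed. Section 5 contains conclusions.

**Notation** $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear form, and $t_+=\max\{t,0\}$. For $c:\mathbb R^n\to\mathbb R^N$, the columns of $\nabla c$ are the gradients of its components. $C$ denotes absolute constants. Local minimizers are required to have a finite value.

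## 2 Local results

We regard an expression as a tree. Its *leaves* $c_1,\dots,c_N$ are the occurrences of smooth functions. Thus $f=\Phi\circ c$, where $\Phi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is piecewise linear and lower semicontinuous. There are fewer than $2N$ other nodes, and a path from a leaf to the root meets at most one bracket. We write $u_v$ for the function at node $v$. We write $\underline f\le f$ for the continuous function obtained by deleting all brackets.

The *level* of a minimum is one plus the largest level of the minima inside its arguments, and is $1$ if there are none. The *depth* $d$ is the largest level, or $0$ if there are no minima. The sums of piecewise smooth functions described in Sect. 1 have depth at most one.

Let $\theta$ vanish on $(-\infty,-1]$ and satisfy $\theta''(t)=\frac{35}{32}(1-t^2)_+^3$. Then $\theta\in C^4$, $\theta(t)=t_+$ for $|t|\ge1$, and

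$$t_+\le\theta(t)\le t_++1,\qquad 0\le\theta'\le1,\qquad|\theta'''|\le2 .$$

A nonnegative function $\phi$ on $\mathbb R$ with $|\phi''|\le2$ satisfies $(\phi')^2\le4\phi$. Applying this to $\theta'$ and $1-\theta'$ gives

$$0\le\theta''\le2\sqrt{\min\{\theta',1-\theta'\}}. \tag{2}$$

Given $\delta\in(0,1)$, set

$$\tau_0=\delta,\qquad s_m=\delta^3\tau_{m-1},\qquad\tau_m=s_m^{21}\qquad(m\ge1).$$

We abbreviate $s=s_1=\delta^4$. Each node receives a smooth function $A_v$, computed from the functions $A_i$ of its arguments.

| $u_v$ | $A_v$ |
|---|---|
| $c_j$ | $c_j$ |
| $u_1+u_2$ | $A_1+A_2$ |
| $\max\{u_1,u_2\}$ | $A_1+\delta\,\theta((A_2-A_1)/\delta)-\delta$ |
| $[u_1\le0]$ | $\theta(A_1/\delta-1)$ |
| $[c_j=0]$ | $\theta(c_j/\delta-1)+\theta(-c_j/\delta-1)$ |
| $\min\{u_1,\dots,u_r\}$, of level $m$ | $-\tau_m\log\sum_i\exp(-A_i/\tau_m)$ |

Let $A$ be the function at the root. Its ingredients are classical: smoothed plus functions, log-sum-exp [7], and the replacement of a jump by a capped penalty [5]. The new ingredient is the following correction. For each minimum, of level $m$, and each unordered pair $\{i,j\}$ of its arguments, put $D=A_j-A_i$ and

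$$\rho_D=s_m^4\sqrt{s_m^{16}+\|\nabla D\|^2}.$$

There are at most $N^2/2$ such pairs. We define

$$F_\delta=A-\sum_D\rho_D. \tag{3}$$

This function is of class $C^3$.

The reason for the correction is as follows. If two tied arguments of a minimum have different gradients, log-sum-exp produces strong negative curvature. If they have equal gradients and different Hessians, it averages the Hessians, and this may create a false minimizer. In that second case $-\rho_D$ supplies strong negative curvature.

The analysis uses one more function. Fix $x$, and number the arguments of each minimum so that the first has the smallest value $A_i(x)$. The nodes that remain after deleting the other arguments will be called *selected*. On them define $P_v$ by the same rules as $A_v$, except that at a minimum

$$P_v=P_1+A_v(x)-A_1(x).$$

Then $P_v(x)=A_v(x)$ at every selected node. Let $P$ be the function at the root.

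**Assumption A1** *The derivatives of orders $1$ to $4$ of the leaves have norm at most $L\ge1$ at $x$, and $\delta\le1/(KN^2L)$.*

Here $K\ge100$ is an absolute constant, fixed in the next lemma. On any bounded set, A1 holds with a single $L$ for all small $\delta$.

**Lemma 2.1** *If $K$ is large enough and Assumption A1 holds, the following bounds are valid at $x$.*

(a) *$\|\nabla A_v\|\le s^{-1}$ for every node.*

(b) *If all minima in $u_v$ have level less than $m$, then $\|\nabla^kA_v\|\le s_m^{-k}$ for $1\le k\le4$. For selected nodes, $\|\nabla^kP_v\|\le s^{-k}$ for $1\le k\le4$.*

(c) *There are matrices $R_D\succeq0$ such that each of the sums $\sum\rho_D$, $\sum\|\nabla\rho_D\|$, and $\sum\|\nabla^2\rho_D-R_D\|$ is at most $\delta^2$. For a pair of level $m$,*

$$\|\nabla D\|\le s_m^8\quad\Longrightarrow\quad\|\nabla^2D\|^2\le3s_m^4\|R_D\|. \tag{4}$$

(d) *$\|\nabla^kF_\delta\|\le2s_{d+1}^{-k}$ for $1\le k\le3$.*

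*Proof* Every operation used in $A_v$ or $P_v$ is a function $\Theta$ of its arguments with $|\partial_i\Theta|\le\omega$, where $\omega=1/\delta$ for brackets and $\omega=1$ otherwise. The product of the $\omega$ along a path is at most $1/\delta$. Hence all gradients have norm at most $NL/\delta$, which gives (a).

For (b), let $\mu=\tau_{m-1}$ in the case of $A_v$ and $\mu=\delta$ in the case of $P_v$. For $2\le j\le4$, the $j$th derivative of each $\Theta$ has norm at most $C\omega\mu^{1-j}$, with the sup norm on its arguments. For log-sum-exp with parameter $\tau$, this derivative is $\pm\tau^{1-j}$ times a joint cumulant under a probability vector, so $C$ does not depend on the number of arguments.

Let $\beta_k$ be the largest norm of the $k$th derivative at $v$ or at a node below it. Applying the chain rule down to the leaves, we get

$$\beta_1\le\frac{NL}\delta,\qquad\beta_k\le\frac{CN}\delta\Big(L+\max\mu^{1-j}\beta_{k_1}\cdots\beta_{k_j}\Big),$$

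where the maximum is over $j\ge2$ and positive integers with $k_1+\dots+k_j=k$. Put $Y=N^2L/(\delta^2\mu)$. Induction on $k$ gives $\beta_k\le C\mu(\delta/N)Y^k$. Since $Y\le(K\delta^3\mu)^{-1}$, (b) follows for large $K$.

For a pair of level $m$, write $\sigma=s_m$, $t=\sqrt{\sigma^{16}+\|\nabla D\|^2}$, and $\xi=\nabla D/t$. By (b), $\|\nabla^kD\|\le2\sigma^{-k}$. Differentiation gives

$$\nabla\rho_D=\sigma^4\nabla^2D\,\xi,\qquad\nabla^2\rho_D=R_D+\sigma^4\nabla^3D[\xi],$$

where

$$R_D=\frac{\sigma^4}t\,\nabla^2D\,(I-\xi\xi^T)\,\nabla^2D\succeq\frac{\sigma^{20}}{t^3}(\nabla^2D)^2 .$$

If $\|\nabla D\|\le\sigma^8$, then $t^3\le3\sigma^{24}$, which proves (4). Each of $\rho_D$, $\|\nabla\rho_D\|$, and $\|\nabla^2\rho_D-R_D\|$ is at most $2\sigma\le2\delta^4$. Summing over the pairs proves (c).

Finally, for $1\le j\le3$, the $j$th derivative of $p\mapsto\sqrt{\sigma^{16}+\|p\|^2}$ has norm at most $C\sigma^{8-8j}$. Hence $\|\nabla^k\rho_D\|\le C\sigma^{12-10k}$ for $k\le3$. Since $s_{d+1}\le\sigma^{21}$, the sum of these bounds is at most $s_{d+1}^{-k}$ for large $K$. Together with (b), this proves (d). □

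We now check that $F_\delta$ is a pointwise approximation of $f$.

**Theorem 2.1** *We have $F_\delta\le f$. If $\delta_k\to0$ and $x^k\to x$, then*

$$\liminf_{k\to\infty}F_{\delta_k}(x^k)\ge f(x). \tag{5}$$

*In particular, $F_\delta\to f$ pointwise. Moreover, if Assumption A1 holds at $x$,*

$$F_\delta(x)\ge\underline f(x)-1+\sum_{v\text{ selected bracket}}A_v(x)\ \ge\ \underline f(x)-1. \tag{6}$$

*Proof* Each operation in the table lies below the one that it replaces. All of them are nondecreasing, except the equality bracket, whose argument is a leaf. Therefore $A_v\le u_v$ at every node, and $F_\delta\le f$.

A smoothed maximum loses at most $\delta$. A smoothed minimum of $r$ terms loses at most $\tau_m\log r\le(r-1)\delta$. By induction on the tree, $A_v\ge u_v-N\delta$ at continuous nodes, and

$$A(x)\ge\underline f(x)-N\delta+\sum_{v\text{ selected bracket}}A_v(x).$$

With Lemma 2.1(c), this gives (6).

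At continuous nodes, $A_v(x^k)\to u_v(x)$. At a bracket, $A_v(x^k)$ is nonnegative, and it tends to $+\infty$ if the condition fails at $x$. The inequality $\liminf A_v(x^k)\ge u_v(x)$ then passes through sums and minima. The corrections tend to zero by Lemma 2.1(c), so (5) holds. □

The next lemma is the main step. It shows that, wherever $F_\delta$ has no strong negative curvature, its first two derivatives are controlled by a single selection.

**Lemma 2.2** *If Assumption A1 holds and $\nabla^2F_\delta(x)\succeq-I$, then*

$$\|\nabla F_\delta(x)-\nabla P(x)\|\le\delta\quad\text{and}\quad\nabla^2F_\delta(x)\preceq\nabla^2P(x)+\delta I .$$

*Proof* All derivatives are taken at $x$. For selected nodes, let $e_v=\nabla A_v-\nabla P_v$ and $X_v=\nabla^2A_v-\nabla^2P_v$. Both vanish at leaves and at equality brackets, which we treat as terminal nodes.

At a minimum of level $m$, let $w_j$ be the probability weights proportional to $\exp(-A_j(x)/\tau_m)$, and let $D_j=A_j-A_1$. Then $w_1\ge1/N$ and

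$$e_v=e_1+g_v,\qquad X_v=X_1+E_v-Q_v,$$

where

$$g_v=\sum_jw_j\nabla D_j,\qquad E_v=\sum_jw_j\nabla^2D_j,$$

$$Q_v=\frac1{\tau_m}\sum_{i<j}w_iw_j(\nabla A_i-\nabla A_j)(\nabla A_i-\nabla A_j)^T\succeq0 .$$

At any other nonterminal node, $A_v$ and $P_v$ apply the same function $\Theta$ to arguments that have the same values at $x$. Denote its partial derivatives there by $\Theta_i\ge0$ and $\Theta_{ij}$. Then

$$e_v=\sum_i\Theta_ie_i,\qquad X_v=\sum_i\Theta_iX_i+Z_v,$$

$$Z_v=\sum_{i,j}\Theta_{ij}\big(e_i\nabla A_j^T+\nabla P_i\,e_j^T\big).$$

Let $\pi_v\in[0,1/\delta]$ be the product of the $\Theta_i$ along the path from the root to $v$, with factor $1$ at minima. Unrolling the recursions gives

$$\nabla A-\nabla P=\sum\pi_vg_v,\qquad\nabla^2A-\nabla^2P=\sum\pi_v(E_v-Q_v)+\sum\pi_vZ_v. \tag{7}$$

Define

$$W=\sum\pi_vQ_v+\sum_DR_D\succeq0,\qquad\zeta=\max\{1,s^2\|W\|\}.$$

We will bound all the error terms in (7) in terms of $\zeta$, and then bound $\zeta$.

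Consider a selected minimum $v$ of level $m$, and put $\sigma=s_m\le s$. Each summand of $W$ is positive semidefinite, so its norm is at most $\|W\|\le\zeta\sigma^{-2}$. Applying this to the pair $\{1,j\}$ in $\pi_vQ_v$ gives

$$\pi_vw_j\|\nabla D_j\|^2\le N\sigma^{19}\zeta. \tag{8}$$

Since $\|g_v\|^2\le\sum_jw_j\|\nabla D_j\|^2$, we deduce

$$\sqrt{\pi_v}\,\|g_v\|\le Ns^9\zeta. \tag{9}$$

Therefore

$$\sum\pi_v\|g_v\|\le N^2\delta^{-1/2}s^9\zeta\le\delta^2\zeta .$$

To bound $E_v$ we distinguish two cases.

- If $\|\nabla D_j\|>\sigma^8$, then (8) gives $\pi_vw_j\le N\sigma^3\zeta$. As $\|\nabla^2D_j\|\le2\sigma^{-2}$, we get $\pi_vw_j\|\nabla^2D_j\|\le2N\sigma\zeta$.
- If $\|\nabla D_j\|\le\sigma^8$, then (4) gives $\|\nabla^2D_j\|^2\le3\sigma^2\zeta$. Hence $\pi_vw_j\|\nabla^2D_j\|\le2\sigma\zeta/\delta$.

Both bounds are at most $2\delta^3\zeta$. There are fewer than $N$ pairs $(v,j)$ with $j\ge2$, so

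$$\sum\pi_v\|E_v\|\le\delta^2\zeta .$$

The matrix $Z_v$ vanishes at sums. At maxima and inequality brackets, (2) gives $|\Theta_{ij}|\le2\delta^{-2}\sqrt{\Theta_i}$. By Lemma 2.1,

$$\|Z_v\|\le8s^{-1}\delta^{-2}\sum_i\sqrt{\Theta_i}\,\|e_i\|.$$

The argument $i$ is a continuous expression. Hence $e_i=\sum_{v'}\lambda_{v'}g_{v'}$, where $v'$ runs over the selected minima in that argument, $0\le\lambda_{v'}\le1$, and $\pi_{v'}=\pi_v\Theta_i\lambda_{v'}$. Consequently,

$$\pi_v\sqrt{\Theta_i}\,\lambda_{v'}\le\delta^{-1/2}\sqrt{\pi_{v'}} .$$

Using (9) and summing over fewer than $2N$ nodes, we obtain

$$\sum\pi_v\|Z_v\|\le16N^3\delta^{-5/2}s^8\zeta\le\delta^2\zeta .$$

These estimates, (7), and Lemma 2.1(c) yield

$$\|\nabla F_\delta-\nabla P\|\le2\delta^2\zeta,\qquad\|\nabla^2F_\delta-\nabla^2P+W\|\le3\delta^2\zeta. \tag{10}$$

Now use $\nabla^2F_\delta\succeq-I$ and $\|\nabla^2P\|\le s^{-2}$. By (10),

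$$0\preceq W\preceq(s^{-2}+1+3\delta^2\zeta)I .$$

Thus $\zeta\le2+\zeta/2$, that is, $\zeta\le4$. Since $12\delta^2\le\delta$ and $W\succeq0$, the lemma follows from (10). □

The function $P$ is related to the discontinuous problem by a one-sided comparison. No Lagrange multipliers are involved, which explains why no constraint qualification is needed.

**Lemma 2.3** *If Assumption A1 holds, there exists $b\in\mathbb R^N$ with*

$$\|b\|_\infty\le\delta\,\big(N+1+F_\delta(x)-\underline f(x)\big) \tag{11}$$

*such that $\tilde f=\Phi(c(\cdot)+b)$ is finite at $x$ and*

$$\tilde f(y)-\tilde f(x)\ge P(y)-P(x)\quad\text{for all }y\text{ near }x.$$

*Proof* An expression can be *shifted* by a constant $t$ by adding $t$ to some of its leaves outside brackets. In a sum we shift one summand that is not a bracket. In a maximum or a minimum we shift all the arguments.

We visit the selected nodes from the leaves to the root. At each node we shift some arguments so that the modified function $\tilde u_v$ has two properties:

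(i) $\tilde u_v(x)\le A_v(x)$, with equality at continuous nodes;

(ii) $\tilde u_v(y)-\tilde u_v(x)\ge P_v(y)-P_v(x)$ for $y$ near $x$.

Leaves and sums need no shift.

*Maxima.* If $|A_1(x)-A_2(x)|>\delta$, then $P_v=\max\{P_1,P_2\}-\delta$ near $x$, and we shift both arguments by $-\delta$. Otherwise we shift argument $i$ by $A_v(x)-A_i(x)\in[-\delta,\delta]$. Both arguments then equal $A_v(x)$ at $x$, and

$$\tilde u_v(y)-\tilde u_v(x)\ge\max_i\{P_i(y)-P_i(x)\}\ge P_v(y)-P_v(x).$$

The last inequality holds because the smoothed maximum is nondecreasing and commutes with adding one constant to both arguments.

*Minima.* Shift the first argument by $A_v(x)-A_1(x)\in[-\delta,0)$. Its value at $x$ becomes at most $A_v(x)$. The other arguments have not been modified, and they satisfy $u_j(x)\ge A_j(x)>A_v(x)$. This proves (i). By lower semicontinuity, these other arguments exceed $\tilde u_v(x)$ by a fixed positive amount near $x$. Since $P_v$ is continuous, (ii) follows from the same property of the first argument.

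*Inequality brackets.* If $A_1(x)<0$, both $\tilde u_v$ and $P_v$ vanish near $x$. Otherwise shift the argument by $-A_1(x)$, so that the bracket vanishes at $x$. If it vanishes at a nearby point $y$, then $P_1(y)\le P_1(x)$, and hence $P_v(y)\le P_v(x)$. This proves (ii). Since $\theta(t)\ge t$, the shift has size at most $\delta(1+A_v(x))$.

*Equality brackets.* Shift the leaf by $-c_j(x)$, which again has size at most $\delta(1+A_v(x))$. Wherever the modified bracket vanishes, $P_v(y)=P_v(x)$.

Each leaf is shifted by at most $N-1$ maxima and minima and by at most one bracket. The bound (11) follows from (6). □

**Theorem 2.2** *Let $f=\Phi\circ c$ be an expression, let Assumption A1 hold at $x$, and let $0\le\varepsilon\le1$. Suppose that*

$$\|\nabla F_\delta(x)\|\le\varepsilon\quad\text{and}\quad\nabla^2F_\delta(x)\succeq-\varepsilon I. \tag{12}$$

*Then $x$ is a strict local minimizer of*

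$$y\mapsto\Phi(c(y)+b)-p^Ty+(\varepsilon+\delta)\|y-x\|^2 \tag{13}$$

*for some $b$ satisfying (11) and some $p$ with $\|p\|\le\varepsilon+\delta$.*

*Proof* Let $p=\nabla P(x)$. By Lemma 2.2, $\|p\|\le\varepsilon+\delta$ and $\nabla^2P(x)\succeq-(\varepsilon+\delta)I$. Thus the function

$$y\mapsto P(y)-p^Ty+(\varepsilon+\delta)\|y-x\|^2$$

has zero gradient and a positive definite Hessian at $x$. By Lemma 2.3, the increments of (13) near $x$ are at least those of this function. □

*Remarks* A linear and a quadratic perturbation are needed even when $f$ is smooth. If one function occurs at several leaves, its occurrences may receive different shifts. If $f(x)<\infty$, the term $F_\delta(x)$ in (11) may be replaced by $f(x)$. The loss of curvature information at a smoothed corner has an analogue in several complex variables, where Diederich and Fornæss [9] studied the smoothing of $q$-convex functions with corners. To our knowledge, the correction (3) and the uniform estimate of Lemma 2.2 are new.

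## 3 Affordable algorithm and optimality condition

Fix a sequence $\delta_k\to0$ in $(0,1)$ and write $f_k=F_{\delta_k}$. The following method is the scheme of [4] with these approximations and a second-order test. It accesses the problem only through $f_k$ and its derivatives.

**Algorithm 3.1.** Let $x^0$ with $f(x^0)<\infty$ and a sequence $\varepsilon_k\to0$ in $(0,1]$ be given. Set $k\leftarrow1$.

**Step 1.** Apply a descent method to $f_k$, starting at whichever of $x^0$ and $x^{k-1}$ has the smaller value of $f_k$. Stop it at a point $x^k$ such that

$$\|\nabla f_k(x^k)\|\le\varepsilon_k\quad\text{and}\quad\nabla^2f_k(x^k)\succeq-\varepsilon_kI. \tag{14}$$

**Step 2.** Increase $k$ by one and return to Step 1.

By Theorem 2.1, the iterates satisfy $f_k(x^k)\le f(x^0)$.

**Assumption A2** *The function $\underline f$ has a lower bound $f_{\rm low}$. Assumption A1 holds, with one constant $L$ and for every $\delta_k$, at all points within distance $1$ of*

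$$\mathcal X=\{x:\underline f(x)\le f(x^0)+1\}.$$

This is the case if $\mathcal X$ is bounded and the $\delta_k$ are small. Put $\Delta=f(x^0)-f_{\rm low}+1$.

**Theorem 3.1** *Let Assumption A2 hold, and let $s_{d+1}$ correspond to $\delta_k$. Newton's method with cubic regularization, with parameter $M=2s_{d+1}^{-3}$, completes Step 1 in at most*

$$1+162\,\Delta\,s_{d+1}^{-6}\,\varepsilon_k^{-3}$$

*iterations. The point $x^k$ satisfies the conclusion of Theorem 2.2 with $\|b\|_\infty\le(N+\Delta)\delta_k$.*

*Proof* At $x\in\mathcal X$, the method takes a step $h$ that minimizes

$$\nabla f_k(x)^Th+\tfrac12h^T\nabla^2f_k(x)h+\tfrac M6\|h\|^3 .$$

By Lemma 2.1(d), this model is positive for $\|h\|\ge1$. So $\|h\|<1$, and $\nabla^2f_k$ is $M$-Lipschitz along the step. Under this condition, Nesterov and Polyak [15] proved that

$$f_k(x+h)\le f_k(x)-\tfrac M{12}\|h\|^3,$$

$$\|\nabla f_k(x+h)\|\le M\|h\|^2,\qquad\nabla^2f_k(x+h)\succeq-\tfrac32M\|h\|I.$$

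By (6) and induction, all iterates remain in $\mathcal X$, and their values lie in $[f_{\rm low}-1,f(x^0)]$.

If $\|h\|\le2\varepsilon_k/(3M)$, the new point satisfies (14). Every other step decreases $f_k$ by at least $2\varepsilon_k^3/(81M^2)$. This gives the bound on the iterations. The last assertion follows from (11). □

For fixed depth, $s_{d+1}$ is a fixed power of $\delta_k$. Hence perturbations of size at most $\eta$ are reached with a number of evaluations that is polynomial in $N$, $L$, $\Delta$, and $1/\eta$, with no further dependence on $n$ or on the number of pieces. The degree is very large: $s_2=\delta_k^{87}$ already for depth one. The exponents were chosen to keep the proofs short, and the bound is of theoretical interest only.

We now return to the unperturbed problem. We call $\bar x$ *accepted* if, along some subsequence, there are $x^k\to\bar x$ and $\varepsilon_k\to0$ such that (14) holds and $f_k(x^k)$ is bounded above. Every limit point of Algorithm 3.1 is accepted. The next theorem shows that this is a necessary optimality condition, also at points of discontinuity. Its proof is the usual one for sequential conditions [2].

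**Theorem 3.2** *Every local minimizer of an expression is accepted.*

*Proof* Let $\bar x$ minimize $f$ on a closed ball $B$ centered at $\bar x$, and let $x^k$ minimize $f_k+\|\cdot-\bar x\|^4$ on $B$. Then

$$f_k(x^k)+\|x^k-\bar x\|^4\le f_k(\bar x)\le f(\bar x).$$

By (5), every limit point $z$ satisfies $f(z)+\|z-\bar x\|^4\le f(\bar x)$, so $z=\bar x$. Thus $x^k\to\bar x$, and $x^k$ is interior to $B$ for large $k$. The smooth optimality conditions give

$$\|\nabla f_k(x^k)\|\le4\|x^k-\bar x\|^3,\qquad\nabla^2f_k(x^k)\succeq-12\|x^k-\bar x\|^2I .\qquad\square$$

To state the converse we use the geometry of $\Phi$. A finite family of hyperplanes through the origin partitions $\mathbb R^N$ into relatively open polyhedral cones, called *cells*. The intersections of these hyperplanes, including $\mathbb R^N$ itself, are called *flats*.

Fix any such family for which, on each cell, $\Phi$ is either $+\infty$ or a linear function $a^Tz$. Fix one vector $a$ for each cell of the second kind. The hyperplanes $\sum_{j\in I}z_j=\sum_{j\in J}z_j$, with $I\ne J$, always form such a family, although a much smaller one is often available.

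**Assumption A3** *For every flat $V$, the following hold.*

(i) *$\nabla c(x)$ is injective on $V^\perp$ whenever $c(x)\in V$. In particular, $c^{-1}(V)$ is a manifold.*

(ii) *For each of the vectors $a$, every critical point $x$ of $a^Tc$ on $c^{-1}(V)$ is nondegenerate, and $c(x)$ belongs to no flat properly contained in $V$.*

The next lemma is a standard application of Sard's theorem; compare [10,18]. In it, the linear term is regarded as one more leaf, which does not appear in the equations of the hyperplanes.

**Lemma 3.1** *For almost every $b\in\mathbb R^N$ and, given $b$, for almost every $p\in\mathbb R^n$, the expression $\Phi(c(x)+b)-p^Tx$ satisfies Assumption A3.*

*Proof* Let $\Pi$ be the orthogonal projection onto $V^\perp$. Condition (i) says that $-\Pi b$ is a regular value of $\Pi c$, which holds for almost every $b$. Fix $b$ for which (i) holds for all flats.

The pairs $(x,y)$ with $c(x)+b\in V$ and $y\in a+V^\perp$ form an $n$-dimensional manifold, or the empty set. The critical points in (ii) correspond to the preimages of $p$ under $(x,y)\mapsto\nabla c(x)y$. They are nondegenerate when $p$ is a regular value. The pairs for which $c(x)+b$ lies in a smaller flat form finitely many manifolds of dimension less than $n$, whose images have measure zero. There are finitely many choices of $V$ and $a$, so the lemma follows. □

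**Theorem 3.3** *Let Assumption A3 hold. Then a point is accepted if and only if it is a local minimizer of $f$. Every accepted point $\bar x$ is a strict local minimizer, and any sequence as in the definition satisfies*

$$\|x^k-\bar x\|=O(\varepsilon_k+\delta_k).$$

*Proof* By Theorem 3.2, it suffices to consider an accepted point $\bar x$. By Theorem 2.2, for large $k$ the point $x^k$ is a local minimizer of $\Phi(c+b^k)+q_k$. Here $b^k=O(\delta_k)$, and $q_k$ is a quadratic whose gradient and Hessian at $x^k$ are $O(\varepsilon_k+\delta_k)$.

There are finitely many cells, so we may split the sequence and assume that all the points $z^k=c(x^k)+b^k$ lie in one cell $\Gamma$. Let $\Phi(z)=a^Tz$ on $\Gamma$, and let $V$ be the flat spanned by $\Gamma$. Then $\bar z=c(\bar x)$ lies in $\overline\Gamma\subseteq V$.

The point $x^k$ locally minimizes $a^T(c+b^k)+q_k$ subject to $c+b^k\in V$. By A3(i), these equality constraints are regular near $\bar x$. Hence there are multipliers $y^k\in a+V^\perp$ with

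$$\nabla c(x^k)y^k+\nabla q_k(x^k)=0, \tag{15}$$

and they converge to some $\bar y$. The first- and second-order necessary conditions pass to the limit. Thus $\mathcal L=\bar y^Tc$ has zero gradient at $\bar x$, and its Hessian is positive semidefinite on the tangent space $T$ of $c^{-1}(V)$.

By A3(ii), this Hessian is positive definite on $T$, and $\bar z$ lies in no smaller flat. Consequently $\bar z\in\Gamma$ and $f(\bar x)=\mathcal L(\bar x)$.

Let $\Pi$ be the projection onto $V^\perp$. The map $(x,y)\mapsto(\nabla c(x)y,\Pi c(x))$ on $\mathbb R^n\times(a+V^\perp)$ vanishes at $(\bar x,\bar y)$ and has an invertible derivative there. Its value at $(x^k,y^k)$ is $O(\varepsilon_k+\delta_k)$, which proves the distance estimate.

It remains to show that $f(x)>f(\bar x)$ for $x\ne\bar x$ near $\bar x$. We may restrict attention to points with $c(x)\in\Gamma'$, where $\Gamma'$ is a cell such that $\bar z\in\overline{\Gamma'}$ and $\Phi(z)=a'^Tz$ on $\Gamma'$. Then $\Gamma\subseteq\overline{\Gamma'}$. By lower semicontinuity,

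$$\Phi(z)\le a'^Tz\quad\text{on }\overline{\Gamma'}. \tag{16}$$

If $a'^T\bar z>a^T\bar z$, the desired inequality follows by continuity. Otherwise the linear function $(a'-a)^Tz$ is nonnegative on $\Gamma$, which is open in $V$, and vanishes at $\bar z\in\Gamma$. It therefore vanishes on $V$.

Near every point of $\Gamma$, the set $\overline{\Gamma'}$ coincides with the cone $\Lambda\supseteq\Gamma'$ defined by those of its constraints whose hyperplanes contain $V$. This cone is pointed modulo $V$. Taking its extreme rays, we can write

$$\Lambda=V+\operatorname{cone}\{h_1,\dots,h_r\},$$

where $r\ge0$ and each $V_i=V+\mathbb Rh_i$ is a flat that properly contains $V$.

Equality holds in (16) at $z^k$. Therefore $x^k$ locally minimizes $a'^T(c+b^k)+q_k$ subject to $c+b^k\in\Lambda$. By A3(i), there is a smooth curve with $x(0)=x^k$ and $c(x(t))+b^k\in V+th_i$. By (15), the derivative of the objective along this curve at $t=0$ is $(a'-y^k)^Th_i$. This number is nonnegative, and so $(a'-\bar y)^Th_i\ge0$.

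If equality held, then $\bar y\in a'+V_i^\perp$. The point $\bar x$ would be critical for $a'^Tc$ on $c^{-1}(V_i)$, with $c(\bar x)$ in the smaller flat $V$. This contradicts A3(ii).

Hence there is $\kappa>0$ such that $(a'-\bar y)^Tz\ge\kappa\|\Pi z\|$ on $\Lambda$. For any fixed $\beta>0$, and for $x$ close enough to $\bar x$ with $c(x)\in\Gamma'$, we obtain

$$f(x)\ge\mathcal L(x)+\kappa\|\Pi c(x)\|\ge\mathcal L(x)+\beta\|\Pi c(x)\|^2 .$$

At $\bar x$ the last function has value $f(\bar x)$ and zero gradient. Its Hessian there is positive definite for large $\beta$, because $\nabla^2\mathcal L(\bar x)$ is positive definite on $T$, the kernel of the derivative of $\Pi c$. This proves strict local minimality. □

## 4 Illustrative examples

The examples in this section explain the two changes that were made to the scheme of [4].

### 4.1 Failure of the first-order test

*Example 4.1.1* On the real line, let

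$$f(x)=\min\{x+[x\le0],\ 1-x\}.$$

Thus $f(x)=x$ for $x\le0$ and $f(x)=1-x$ for $x>0$. This function has no local minimizer.

For $0<t<1$ we have $f(t)>\max\{f(0),f(2t)\}$. Any $C^1$ pointwise approximations eventually satisfy the same inequality, so they have a stationary point in $(0,2t)$. Therefore the origin passes the first-order criterion, whichever approximations are used.

The example satisfies A3, with leaves $(x,x,1-x)$ and hyperplanes $z_2=0$ and $z_1=z_3$. By Theorem 3.3, no point is accepted in the sense of Sect. 3.

### 4.2 Failure of approximations that use only values

*Example 4.2.1* Let

$$f(x)=\min\{x_1^2-x_2^2/2,\ x_2^2-x_1^2/2\}.$$

This function has no local minimizer, and neither do its perturbations (13) with $\varepsilon+\delta<1/2$. The uncorrected function $A$ satisfies $\nabla A(0)=0$ and $\nabla^2A(0)=I/2$. So it has a false strict local minimizer for every $\delta$. In contrast,

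$$\nabla^2F_\delta(0)=\big(\tfrac12-9s^{-4}\big)I,$$

which is negative definite.

One might hope to replace log-sum-exp by a better formula in the values of the leaves. The following theorem excludes this, even for a single jump. It applies, in particular, to the blending formula of [4, Sect. 4.2].

**Theorem 4.1** *Let $\Phi(z)=\min\{z_1+[z_3\le0],\,z_2\}$, and let $\Psi_k\in C^1(\mathbb R^3)$ converge pointwise to $\Phi$ on $\{z_1<z_2\}$. For every large $k$ there exist $\alpha\in[0,1]$ and $t\in[-1,1]$ such that the data*

$$c(x)=\big(\alpha+x_1^2-x_2^2,\ \ 3-\alpha-x_1^2+x_2^2,\ \ t+x_1^3\big)$$

*have the following properties.*

(a) *The gradient and the Hessian of $\Psi_k\circ c$ exist and vanish at the origin.*

(b) *For all $b\in\mathbb R^3$, $p\in\mathbb R^2$, and $\eta<1$, the function $\Phi(c(x)+b)-p^Tx+\eta\|x\|^2$ has no local minimizer.*

*Proof* Put $\chi(\alpha,t)=\Psi_k(\alpha,3-\alpha,t)$. For $\alpha\in[0,1]$, its limit in $k$ is $\alpha$ when $t=-1$ and $3-\alpha$ when $t=1$. Hence, for large $k$,

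$$\chi(1,-1)>\chi(0,-1),\qquad\chi(1,1)<\chi(0,1).$$

The continuous function $\partial_\alpha\chi$ takes both signs on $[0,1]\times[-1,1]$, so it vanishes at some $(\alpha,t)$. With this choice, $\partial_1\Psi_k=\partial_2\Psi_k$ at $c(0)$.

Since $\nabla c(0)=0$, the gradient $\nabla c(x)\nabla\Psi_k(c(x))$ vanishes and is differentiable at the origin. Its derivative there is

$$\sum_j\partial_j\Psi_k(c(0))\,\nabla^2c_j(0)=0 .$$

This proves (a).

A local minimizer in (b) would locally minimize one of the two perturbed pieces on its domain. The first piece is strictly concave in $x_2$, and its domain is invariant in that direction. The second piece is unconstrained and strictly concave in $x_1$. Neither has a local minimizer. □

## 5 Conclusions

For the expressions considered here, smoothing can certify local minimality. With the correction (3), a standard second-order test yields an exact strict local minimizer of a nearby discontinuous problem, without any constraint qualification. For nondegenerate data, the associated sequential condition characterizes the local minimizers of the original problem. A first-order test cannot give these guarantees, and an approximation that uses only the values of the data cannot give the first of them.

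The parameters used in the proofs decrease too quickly for floating-point computation, and no numerical efficiency is claimed. It remains open whether the uniform guarantee holds with moderately separated parameters, and with exponents that do not grow with the depth.
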